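# Batched Linear Bandits with Few Bits and Changing Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the batched linear bandit model of [1], a learner commits to $B$ pulls at a time and receives one bit from an agent, which then forgets the rewards. With a fixed action set, this preserves the leading term of the minimax regret up to logarithmic factors, because a batch can repeat a single arm. We ask what happens when it cannot. Suppose that each batch presents up to $n$ different action sets of at most $K$ arms in $\mathbb R^d$, and that the agent sends $q$ bits per batch and retains $W$ bits between batches. For all values of the parameters, we show that the minimax regret over $T$ rounds is, up to factors polylogarithmic in $T$,
$$\min\big\{T,\ dB+\sqrt{dTL\kappa}\big\},\qquad L=\min\{d,\lfloor\log_2K\rfloor\},\qquad \kappa=\max\Big\{1,\min\Big\{\frac nq,\frac d{q+W+L}\Big\}\Big\}.$$
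Thus, with one bit and no memory, two arms per round can force regret $d\sqrt T$ instead of $\sqrt{dT}$. When $n\ge d$, the penalty $\kappa$ depends on the bits sent, the bits remembered and the bits of choice among arms only through their sum.

## 1 Introduction

Consider a server that assigns actions to a device and hears back once per reporting interval. It was shown in [1] that one bit per interval is often enough for nearly optimal regret, even if the device keeps no state. The square-root term in those guarantees rests on repetition. If a batch pulls one arm $B$ times, it measures a single number, and a well-placed threshold extracts nearly as much information about that number as the rewards contain.

In contextual applications, repetition is usually impossible: the users served during one interval have different features. A batch then measures many directions of the unknown parameter, and one bit cannot report on all of them. Three resources might make up the loss:

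- **Feedback.** The agent can send more bits.
- **Memory.** The agent can carry measurements into later batches.
- **Choice.** The learner can select arms that are correlated with each other.

We determine what each resource is worth.

Sections 1.1 and 1.2 cover earlier work and our contributions. Section 2 defines the model, Section 3 states the results, and Section 4 describes the algorithms. Proofs are in the appendices.

### 1.1 Related Work

**Linear Bandits with Changing Action Sets.** For action sets fixed in advance, layered elimination gives regret $\sqrt{dT}$ up to factors polylogarithmic in $K$ and $T$ [2, 3]; the $\sqrt{\log K}$ dependence was identified in [4]. With batches of length $B$ and unquantized rewards, Han et al. [5] obtain $\widetilde O(\sqrt{\log K}(\sqrt{dT}+dB))$. Adaptively chosen action sets are polynomially harder even without constraints [6], and we do not consider them.

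**Bandits with Communication Constraints.** The closest work is [1], which treats a fixed action set and $W=0$. Its square-root term is $\sqrt{dTL}$, independently of $B$ and $q$. Other works communicate in every round [7, 8, 9], or count the total bits sent by agents with unrestricted memory [10]. For a known context distribution, [8] treats a greedy policy as a single arm; our alignment rule is related to that idea. The interaction between batching and the *learner's* memory is studied in [11]. Our learner has unlimited memory.

**Estimation under Information Constraints.** Bounding Fisher information through conditional means of the score is due to Barnes, Han and Özgür [12]. Treating memory states as messages is standard; see [13]. Our algorithms borrow layered elimination [2, 3], the predict-or-abstain formulation [14], quantization of prediction errors [15, 7], Gaussian widths in experimental design [16], and Nyström approximation at the effective dimension [17].

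### 1.2 Contributions

- We prove a lower bound showing that forced mixing multiplies the square-root term by $\sqrt\kappa$. The main step couples adaptively selected arms to independent Gaussian vectors, which makes $q$, $W$ and $L$ appear additively.
- We give a matching algorithm for memoryless agents, using only thresholds of linear combinations of rewards.
- We give a sketching algorithm that extends the match to every memory size, without enlarging the batching term $dB$.

To our knowledge, earlier lower bounds contain no such multiplicative penalty, and earlier upper bounds do not cover arbitrary changing action sets with one bit per batch.

## 2 Problem Setup

Fix integers $d,q\ge1$, $W\ge0$, $K,T\ge2$ and $1\le n\le B\le T$. The rounds are divided into $M=\lceil T/B\rceil$ batches of length $B$, with the last possibly shorter.

An instance consists of a vector $\theta$ with $\|\theta\|\le\sqrt d$ and nonempty subsets $\mathcal A_1,\dots,\mathcal A_T$ of the unit ball, all fixed in advance. Each set has at most $K$ elements, each batch contains at most $n$ distinct sets, and $|\langle a,\theta\rangle|\le1$ for every available arm. Playing $A_t\in\mathcal A_t$ yields
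$$Y_t=\langle A_t,\theta\rangle+\xi_t,$$
where the $\xi_t$ are independent and satisfy $\mathbb Ee^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda$.

The agent has a state in $\{0,1\}^W$, initially zero. Batch $m$ proceeds as follows.

1. The learner sees the action sets of the batch. Using its history and private randomness, it chooses the arms and a measurable map $Q_m:\{0,1\}^W\times\mathbb R^B\to\{0,1\}^W\times\{0,1\}^q$.
2. The agent applies $Q_m$ to its state and the rewards of the batch.
3. It keeps the first output as its state and sends the second to the learner.

The regret is $R_T=\sum_t\big(\max_{a\in\mathcal A_t}\langle a,\theta\rangle-\langle A_t,\theta\rangle\big)$. Let $R^*$ be the minimax value of $\mathbb E[R_T]$.

We define $L$ and $\kappa$ as in the abstract, and write $\kappa_0$ for the value of $\kappa$ at $W=0$. The symbols $c,C$ denote positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm. Tildes hide only powers of $\log T$.

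**Remark 1 (Relation to [1]).** Taking $W=0$ and identical action sets recovers the protocol of [1]. We assume sub-Gaussian noise, whereas the upper bounds there need only finite variance. Our lower bound uses Gaussian noise, so it applies under either assumption.

## 3 Main Results

### 3.1 Regret Lower Bound

In the *spherical environment*, the noise is standard Gaussian. Each batch draws $n$ fresh sets, each of $2^L$ independent uniform unit vectors, and presents them cyclically.

**Theorem 1 (Lower Bound).**

(i) If $T\ge d^2\kappa$, then for every algorithm there is a $\theta$ with $\|\theta\|\le1$ for which $\mathbb E[R_T]\ge c\sqrt{dTL\kappa}$ in the spherical environment.

(ii) For all parameters, $R^*\ge c\min\{T/\sqrt{\log T},\ dB+\sqrt{dTL\kappa}\}$.

Informally, a message of $k$ bits can report on about $k$ directions. For $N$ independent random unit vectors, each direction holds at most about a fraction $1/N+1/d$ of the information. Choosing among $2^L$ arms moves each vector by about $\sqrt{L/d}$ in transportation distance, which adds at most a further fraction of order $L/d$. Memory is handled by revealing the agent's state once every $W/q$ batches.

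### 3.2 Regret Upper Bounds

**Theorem 2 (Memoryless Agent).** The template of Section 4.1 with Algorithm 1 uses no agent memory and satisfies
$$\mathbb E[R_T]=\widetilde O\big(dB+\sqrt{dTL\kappa_0}\big).$$

**Theorem 3 (Agent with Memory).** If $W\ge C\log^3T$ and $d\ge C\log T$, the template with Algorithm 2 uses one bit per batch and satisfies
$$\mathbb E[R_T]=\widetilde O\big(dB+\sqrt{dTL\max\{1,d/W\}}\big).$$

**Corollary 1 (Minimax Regret).** For all parameters,
$$R^*=\widetilde\Theta\big(\min\{T,\ dB+\sqrt{dTL\kappa}\}\big).$$

Three consequences are worth stating.

- For the agent of [1], with $q=1$ and $W=0$, the square-root term has order $\sqrt{dT\min\{d,n\log K\}}$. This is the unconstrained rate for $K^n$ arms.
- If $n\ge d$, then $\kappa=\max\{1,d/(q+W+L)\}$. In particular, $L$ feedback bits per batch give the same rate as one.
- The penalty is bounded exactly when $q=\Omega(n)$ or $q+W+L=\Omega(d)$. Memory smaller than $dq/n$ does not improve the rate.

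### 3.3 Discussion and Open Problems

The term $dB$ is unavoidable even with unquantized feedback. Its lower bound uses bounded mean rewards, as in [1], rather than $\|\theta\|\le1$. Under the latter restriction, Theorem 1(i) still determines the square-root term, but we do not determine the additive term. We also do not settle the gap left in [1] for a fixed action set, or extend the upper bounds to finite-variance noise.

## 4 Proposed Algorithms

We assume that $d\le T$ and that $T$ exceeds an absolute constant, since otherwise $R_T\le2T$ suffices. Put $\ell=5\log T$ and $\beta=C\sqrt\ell\ge1$, with the constant from Lemma 1. For $V\succ0$ and a finite set $\mathcal S$, define the Gaussian width
$$\gamma_V(\mathcal S)=\mathbb E\max_{a\in\mathcal S}|\langle a,V^{-1/2}g\rangle|,\qquad g\sim N(0,I_d).$$
Unspecified choices below follow fixed deterministic rules that do not use the rewards.

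### 4.1 Preliminaries: Layered Elimination

A *level* with accuracy $\varepsilon$ is a subroutine. In some rounds it is presented with a nonempty candidate set $\mathcal S_t\subseteq\mathcal A_t$, with at most $n$ distinct sets per batch. It either *predicts* a vector $\hat\theta$, or *abstains* and selects the arm from $\mathcal S_t$. Whether it abstains, and what it predicts, depend only on $\mathcal S_t$ and its state at the start of the batch.

The level *owns* some of the batches. It communicates and updates its state only in these, using only rewards from rounds in which it abstained.

Call a level *$\Lambda$-efficient* if, whenever the candidate sets and owned batches are fixed in advance, the following hold with probability at least $1-T^{-2}$:

- **(P1)** Every prediction satisfies $\max_{a\in\mathcal S_t}|\langle a,\hat\theta-\theta\rangle|\le\beta\varepsilon$.
- **(P2)** It abstains at most $Cd\ell^2(B+\Lambda/\varepsilon^2)$ times in owned batches.

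**Common template.** Run $H=\lceil\log_2T\rceil$ levels with accuracies $2^{-1},\dots,2^{-H}$. Give each batch an independent, uniformly random owner. In round $t$, present $\mathcal A_t$ to level 1. If level $s$ abstains, play its arm. If it predicts $\hat\theta$, pass to level $s+1$ the candidates whose estimated reward is within $2\beta2^{-s}$ of the largest. If all levels predict, play any surviving arm.

**Proposition 1.** If all levels are $\Lambda$-efficient, then $\mathbb E[R_T]\le C(\ell^{7/2}dB+\ell^2\sqrt{dT\Lambda})$.

### 4.2 Algorithm 1: Aligned Principal Components

The level starts with $V=I/d$ and $z=0$, and uses $\hat\theta=V^{-1}z$. In each batch it does the following.

1. Abstain on $J=\{t:\gamma_V(\mathcal S_t)>\varepsilon\}$, and predict $\hat\theta$ elsewhere.
2. For a choice of arms on $J$, let $X$ have these arms as rows. Let $f_1,\dots,f_k$ be orthonormal eigenvectors for the $k=\min\{q,|J|\}$ largest eigenvalues of $XV^{-1}X^\top$, and let $\tau$ be the sum of these eigenvalues. Choose the arms so that
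$$\tau\ge\frac{|J|\varepsilon^2}{10L\kappa_0}.\tag{1}$$
3. If the batch is owned, put $v_i=X^\top f_i$ and $\rho=4\sqrt{\ell(1+\tau)}$. With independent $U_i\sim\mathrm{Unif}[-1,1]$, ask for the bits
$$\mathbf 1\{f_i^\top Y_J\ge\langle v_i,\hat\theta\rangle+\rho U_i\},\qquad i\le k.$$
Decode a one as $y_i=\langle v_i,\hat\theta\rangle+\rho$ and a zero as $y_i=\langle v_i,\hat\theta\rangle-\rho$. Then add $\rho^{-2}\sum_iv_iv_i^\top$ to $V$ and $\rho^{-2}\sum_iv_iy_i$ to $z$.

Lemma 5 shows that one of two rules achieves (1): take the longest arm in every set, or align all arms with a common direction.

### 4.3 Algorithm 2: A Sketch with Early Transmission

With memory, the agent can accumulate a random sketch of the rewards over many batches. Sending the whole sketch whenever part of it becomes informative would inflate the term $dB$. The agent therefore sends informative components individually and keeps the rest.

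Let $r=\min\{d,\lfloor W/(C\ell^2)\rfloor\}$ and $\mu=d/r$, and take $c_0$ from Lemma 4.

The level *records* certain rounds. Let $X\in\mathbb R^{T\times d}$ have the recorded arms as rows, and zeros elsewhere. The level also *requests* orthonormal vectors $f_i\in\mathbb R^T$ supported on recorded rounds. A request puts a fixed-length encoding $y_i$ of $f_i^\top Y$ into a queue held by the agent. With $\Pi=\sum_if_if_i^\top$, define
$$V=I/d+X^\top\Pi X,\qquad \hat\theta=V^{-1}\sum_iX^\top f_i\,y_i.$$

The level works in epochs, the first starting immediately. An epoch begins by setting $V_0=V$ and drawing a fresh standard Gaussian matrix $G\in\mathbb R^{d\times r}$. Let $\widetilde X$ be $XV_0^{-1/2}$ with the rows of earlier epochs set to zero, and put
$$\Sigma=\widetilde X^\top\widetilde X,\qquad k(\Sigma)=\operatorname{tr}\big(\Sigma(\Sigma+\mu I)^{-1}\big),$$
$$\overline V=V_0^{1/2}(I+\Sigma/\mu)V_0^{1/2},\qquad \mathcal M=(I-\Pi)\operatorname{range}(\widetilde XG).$$
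The agent stores the queue and the coordinates of $Y$ in an orthonormal basis of $\mathcal M$. Each batch proceeds as follows, with Steps 2–4 executed only in owned batches during an epoch.

1. Call a presented round *open* if an epoch is in progress and $\gamma_{\overline V}(\mathcal S_t)>\varepsilon$. In open rounds, abstain and choose an arm maximizing $\|a\|_{\overline V^{-1}}$. In other presented rounds, predict $\hat\theta$ if the queue is empty, and otherwise abstain with any arm.
2. Record the open rounds in order, stopping as soon as $k(\Sigma)\ge c_0r$.
3. While the epoch has made fewer than $r$ requests and some unit vector $f\in\mathcal M$ has $\|X^\top f\|_{V^{-1}}\ge1$, request $f$ and update $\Pi$, $V$ and $\mathcal M$.
4. If $k(\Sigma)\ge c_0r$ or the epoch has made $r$ requests, request an orthonormal basis of $\mathcal M$ and end the epoch.
5. If the batch is owned, send the next bit of the queue, if any. If the queue is now empty and no epoch is in progress, begin one.

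## 5 Conclusion

One bit per batch preserves the unconstrained square-root term when arms can be repeated, when there are enough arms to align them, or when the agent remembers about $d$ bits. Corollary 1 gives the cost of every intermediate case.

## Appendix A: Concentration and Sketching Inequalities

A standard Gaussian $a\times b$ matrix $\Gamma$ satisfies [18]
$$\mathbb P(\|\Gamma\|>\sqrt a+\sqrt b+x)\le e^{-x^2/2}.\tag{2}$$
For $|\mathcal S|\le K$, the Gaussian maximal inequality and Cauchy–Schwarz give
$$\tfrac2\pi\max_{a\in\mathcal S}\|a\|^2_{V^{-1}}\le\gamma_V(\mathcal S)^2\le5L\max_{a\in\mathcal S}\|a\|^2_{V^{-1}},\tag{3}$$
since $\min\{d,2\log(2K)\}\le5L$. By Jensen's inequality, $\gamma_V(\mathcal S)$ is nonincreasing in $V$.

**Lemma 1.** Let $V$ and $\mathcal S$ be deterministic, and suppose $\mathbb Ee^{\langle x,\zeta\rangle}\le e^{\|x\|^2}$ for all $x$. With probability at least $1-2e^{-\ell}$, every $\hat\theta$ with $\|V^{1/2}(\hat\theta-\theta)-\zeta\|\le2$ satisfies
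$$\max_{a\in\mathcal S}|\langle a,\hat\theta-\theta\rangle|\le\tfrac12\beta\,\gamma_V(\mathcal S).$$

*Proof.* Talagrand's comparison theorem in tail form [19, Sections 8.5–8.6] gives, with this probability,
$$\max_a|\langle V^{-1/2}a,\zeta\rangle|\le C\big(\gamma_V(\mathcal S)+\sqrt\ell\max_a\|a\|_{V^{-1}}\big).$$
The remaining error is at most $2\max_a\|a\|_{V^{-1}}$. Apply (3). ∎

The next lemma is a fourth-moment form of the bound in [12].

**Lemma 2.** If $\xi$ is a standard Gaussian vector and $Z$ takes at most $2^k$ values, with $k\ge1$, then $\mathbb E\|\mathbb E[\xi\mid Z]\|^4\le Ck^2$.

*Proof.* Let $p_z=\mathbb P(Z=z)$ and $\eta_z=\mathbb E[\xi\mid Z=z]$. Then
$$e^{\|\eta_z\|^2}\le\mathbb E[e^{\langle\eta_z,\xi\rangle}\mid Z=z]\le e^{\|\eta_z\|^2/2}/p_z,$$
so $\|\eta_z\|^2\le2\log(1/p_z)$. Now integrate $\mathbb P(\log(1/p_Z)>k\log2+x)\le e^{-x}$. ∎

**Lemma 3 (Talagrand [20]).** If a random vector $\Gamma$ has density at most $e^h$ with respect to the standard Gaussian measure, it can be coupled with a standard Gaussian vector $\Gamma'$ so that $\mathbb E\|\Gamma-\Gamma'\|^2\le2h$.

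Part (i) of the following lemma is a standard type of Nyström bound; compare [17].

**Lemma 4.** There is an absolute constant $c_0\in(0,1/2)$ with the following property. Let $1/c_0\le r\le d$ and $\mu=d/r$. Let $X$ be deterministic, with $\Sigma=X^\top X$ and $k=\operatorname{tr}(\Sigma(\Sigma+\mu I)^{-1})\le2c_0r$. For a standard Gaussian $G\in\mathbb R^{d\times r}$, let $P_{XG}$ be the orthogonal projection onto $\operatorname{range}(XG)$, and put $N=X^\top P_{XG}X$. With probability at least $1-3e^{-cr}$:

(i) $\Sigma\preceq N+\mu I$;

(ii) if $k\ge c_0r$, then $\log\det(I+N)\ge k/36$.

*Proof.* Put $\Psi=\Sigma(\Sigma+\mu I)^{-1}$ and $\widehat\Psi=\Psi^{1/2}GG^\top\Psi^{1/2}/r$. Since $\|\Psi\|\le1$, the Gaussian sample covariance bound [21] gives, for $x\ge1$ and with probability at least $1-e^{-x}$,
$$\|\widehat\Psi-\Psi\|\le C\big(\sqrt{(k+x)/r}+(k+x)/r\big).$$
Take $x=c_0r$, with $c_0$ small enough that the right side is at most $1/2$.

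(i) Let $y$ be a unit vector orthogonal to $\operatorname{range}(XG)$. Put $v=X^\top y$, and write $v=\Psi^{1/2}u$ with $u\in\operatorname{range}\Sigma$. Then
$$\|u\|^2=\|v\|^2+\mu v^\top\Sigma^+v\le\|v\|^2+\mu.$$
Since $G^\top v=0$, we also have $\|v\|^2=u^\top(\Psi-\widehat\Psi)u\le\|u\|^2/2$. Hence $\|v\|^2\le\mu$, which gives $\|X^\top(I-P_{XG})X\|\le\mu$.

(ii) By (2), $\|G\|^2\le9d$ except with probability $e^{-d/2}$. The variable $\operatorname{tr}\widehat\Psi$ is a weighted sum of squared standard Gaussians, with mean $k$ and squared weights summing to at most $k/r$. By [22, Lemma 1], it is at least $k/2$ except with probability $e^{-kr/16}$.

Let $P$ project onto $\operatorname{range}G$. Then $PNP=P\Sigma P\succeq\mu P\Psi P$ and $P\succeq GG^\top/(9d)$. Therefore
$$\det(I+N)\ge\det(I+PNP)\ge\det(I+\mu\Psi^{1/2}P\Psi^{1/2})\ge\det(I+\widehat\Psi/9).$$
As $\|\widehat\Psi\|\le3/2$, the logarithm of the last determinant is at least $\operatorname{tr}\widehat\Psi/18$. ∎

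## Appendix B: Proof of Theorem 1 (Lower Bound)

Use the spherical environment with an independent $\theta\sim N(0,\delta^2I)$. Generate each arm as $g/\|g\|$ for a standard Gaussian $g$, and let the learner see $g$. By averaging over its random seed, we may assume that the learner is deterministic. Let $\mathcal H_m$ consist of the Gaussian vectors and messages it has seen before batch $m$, and put $\hat\theta_m=\mathbb E[\theta\mid\mathcal H_m]$.

### B.1 Information in the Transcript

**Proposition 2.** For every $m$, $\mathbb E\|\hat\theta_m\|^2\le C\delta^4T/\kappa$.

*Proof.* **Part 1: Coupling the selected arms.** Divide each batch into $b=\lceil B/n\rceil$ sweeps through its $n$ sets. Complete any partial sweep with fictitious choices of the first arm in each missing set. Their rows will be deleted, which increases none of the matrix norms below.

Let $\Gamma_{m,i}\in\mathbb R^{n\times d}$ contain the Gaussian vectors selected in sweep $i$ of batch $m$. Condition on $\theta$ and everything preceding the batch. Then $\Gamma_{m,i}$ equals one of $2^{nL}$ matrices, each of which is standard Gaussian. By a union bound, its density relative to Gaussian measure is at most $2^{nL}$. This conditional law depends only on $\mathcal H_m$.

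Lemma 3 gives a conditionally standard Gaussian matrix $\Gamma'_{m,i}$ with
$$\mathbb E\|\Gamma_{m,i}-\Gamma'_{m,i}\|_F^2\le2nL\log2.$$
Optimal couplings can be chosen measurably [23, Corollary 5.22]. We may therefore take $\Gamma'_{m,i}$ to be a function of $\mathcal H_m$, $\Gamma_{m,i}$ and a fresh uniform variable. For each fixed $i$, the matrices $\Gamma'_{1,i},\Gamma'_{2,i},\dots$ are independent.

For corresponding rows $g,g'$,
$$\Big\|\frac g{\|g\|}-\frac{g'}{\sqrt d}\Big\|\le\frac{2\|g-g'\|+\big|\|g'\|-\sqrt d\big|}{\sqrt d}.$$
Since $\mathbb E(\|g'\|-\sqrt d)^2\le2$, the arms of a sweep differ from $\Gamma'_{m,i}/\sqrt d$ by a matrix with expected squared Frobenius norm at most $16nL/d$.

Let $\mathcal C$ collect the Gaussian vectors of all action sets and all the uniform variables. It is independent of $(\theta,\xi)$.

**Part 2: Revealing the memory.** Divide the batches into groups of $h=\max\{1,\lceil W/q\rceil\}$, with the last possibly shorter. Let group $j$ have $h_j$ batches. Let $Z_j$ contain its messages and, unless it is the last group, the agent's state at its end. The length $q_j$ of $Z_j$ satisfies
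$$q_j\le2h_jq,\qquad q_j\le q+2W.\tag{4}$$

Write $Z=(Z_j)_j$, and let $X\in\mathbb R^{T\times d}$ contain the played arms. Given $\mathcal C$, a value $z$ determines a matrix $X_z$, and the event $\{Z=z\}$ is determined by $X_z\theta+\xi$. The centered Gaussian vector $\theta-\delta^2X_z^\top\xi$ is uncorrelated with $X_z\theta+\xi$, hence independent of it. Thus
$$\mathbb E[\theta\mid Z,\mathcal C]=\delta^2\,\mathbb E[X^\top\xi\mid Z,\mathcal C].$$
Jensen's inequality gives $\mathbb E\|\hat\theta_m\|^2\le\delta^4\mathcal I$, where
$$\mathcal I=\mathbb E\big\|\mathbb E[X^\top\xi\mid Z,\mathcal C,\theta]\big\|^2\le\mathbb E\|X^\top\xi\|^2=T.\tag{5}$$
The last equality holds because each unit arm is chosen before its noise is drawn.

**Part 3: Bounding each group.** Let $\mathcal F_j=\sigma(\theta,\mathcal C,Z_1,\dots,Z_j)$. Write $X_j$ and $\xi^{(j)}$ for the arms and noise of group $j$, and put $\eta_j=\mathbb E[\xi^{(j)}\mid\mathcal F_j]$.

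Because $Z_j$ includes the agent's state, later components of $Z$ are functions of $\mathcal F_j$ and later noise. Hence $\mathbb E[\xi^{(j)}\mid Z,\mathcal C,\theta]=\eta_j$. The vectors $X_j^\top\eta_j=\mathbb E[X_j^\top\xi^{(j)}\mid\mathcal F_j]$ are martingale differences, so
$$\mathcal I=\sum_j\mathbb E\|X_j^\top\eta_j\|^2.$$

Write $X_j=X_j'+X_j''$, where $X_j'$ has the coupled rows $g'/\sqrt d$. Both parts are $\mathcal F_j$-measurable, and each row is determined before its own noise is drawn. Therefore
$$\mathbb E\|X_j''^\top\eta_j\|^2\le\mathbb E\|X_j''^\top\xi^{(j)}\|^2=\mathbb E\|X_j''\|_F^2\le16bh_jnL/d.$$

For each sweep index, the coupled vectors of the group form a standard Gaussian $h_jn\times d$ matrix. The squared norm of $X_j'$ is at most the sum of the squared norms of these $b$ matrices, divided by $d$. By (2) and Minkowski's inequality, $(\mathbb E\|X_j'\|^4)^{1/2}\le Cb(1+h_jn/d)$. Lemma 2, applied conditionally on $\mathcal F_{j-1}$, and Cauchy–Schwarz now give
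$$\mathbb E\|X_j'^\top\eta_j\|^2\le Cbq_j(1+h_jn/d).$$

Combining these bounds with (4) and $bnM\le4T$ yields
$$\mathcal I\le C\sum_jbh_jn\Big(\frac{q_j}{h_jn}+\frac{q_j+L}d\Big)\le CT\Big(\frac qn+\frac{q+W+L}d\Big).$$
Together with (5), this proves $\mathcal I\le CT/\kappa$. ∎

### B.2 Regret Bound

Let $\omega=\mathbb E\max_{a\in\mathcal A_1}a_1$. We first show that $\omega\ge c\sqrt{L/d}$. Conditioning on the absolute values of the first coordinates and keeping only the two largest gives $\omega\ge\frac12\mathbb E\max_a|a_1|$.

Among the $2^L$ underlying Gaussian vectors, take the one with largest $|g_1|$. With probability at least $1/2$, it has $|g_1|\ge c\sqrt L$. Independently, with probability at least $1/2$, its other coordinates have squared norm at most $2d$. Since $L\le d$, the claim follows.

The sets of batch $m$ are rotation invariant and independent of $(\theta,\mathcal H_m)$. So, for each round $t$ in that batch,
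$$\mathbb E\max_{a\in\mathcal A_t}\langle a,\theta\rangle=\omega\,\mathbb E\|\theta\|,\qquad \mathbb E\langle A_t,\theta\rangle=\mathbb E\langle A_t,\hat\theta_m\rangle\le\omega\,\mathbb E\|\hat\theta_m\|.$$
We have $\mathbb E\|\theta\|\ge\delta\sqrt{2d/\pi}$. If $\delta^2\le c_1d\kappa/T$ for a sufficiently small constant $c_1$, Proposition 2 gives
$$\mathbb E[R_T]\ge cT\delta\sqrt L.$$

Given the action sets, each mean reward is $N(0,\delta^2)$, so $\mathbb E[R_T^2]\le CT^2\delta^2L$. By Cauchy–Schwarz, discarding an event of sufficiently small constant probability loses at most half of the lower bound.

For part (i), take $\delta^2=c_1d\kappa/T\le c_1/d$. Discard the event $\|\theta\|>1$, which has probability at most $c_1$.

For part (ii), take $\delta^2=c_1\min\{d\kappa/T,\,1/(L+\log T)\}$. Discard the event that $\|\theta\|>\sqrt d$ or some available arm has $|\langle a,\theta\rangle|>1$. Its probability is at most $\delta^2+2^{L+1}Te^{-1/(2\delta^2)}$, which tends to zero uniformly as $c_1\to0$. Some admissible instance therefore has expected regret at least $c\min\{\sqrt{dTL\kappa},\,T/\sqrt{\log T}\}$.

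Finally, we use orthogonal contexts as in [5]. Draw $\theta$ uniformly from $\{\pm1\}^d$, and present $\{\pm e_{\min\{m,d\}}\}$ throughout batch $m$. For $m\le d$, the arms are chosen independently of $\theta_m$, so each round has expected regret one. Hence $R^*\ge\min\{T,dB\}$. Taking the larger of the two bounds proves (ii). ∎

## Appendix C: Proof of Proposition 1 (Layered Elimination)

Fix a level $s$. Condition on the owners of all batches, the random choices of levels below $s$, and the noise in batches owned by those levels. By induction on the level, this fixes all candidate sets presented to level $s$. Its own randomness and the noise in its batches keep their original law. Equal action sets within a batch yield equal candidate sets, so there are at most $n$ per batch.

Thus (P1) and (P2) hold for each level with probability at least $1-T^{-2}$. Failures contribute at most $2T\cdot HT^{-2}=O(1)$ to the expected regret.

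When (P1) holds at all levels, an optimal arm is never removed, and every arm surviving level $s$ has gap at most $4\beta2^{-s}$. An abstention at level $s$ therefore costs at most $8\beta2^{-s}$. Rounds passing all levels cost at most $4\beta$ in total.

Let $T_s$ count all abstentions of level $s$. The number in a given batch is independent of that batch's owner. Hence $\mathbb ET_s$ is $H$ times the expected number in owned batches, and
$$\mathbb ET_s\le\min\{T,\ Cd\ell^3(B+\Lambda4^s)\}.$$
Sum $8\beta2^{-s}\mathbb ET_s$ over $s$, using $\sum_s2^{-s}\min\{T,x4^s\}\le4\sqrt{Tx}$. ∎

## Appendix D: Proof of Theorem 2 (Memoryless Agent)

We show that Algorithm 1 is $10L\kappa_0$-efficient. Here and in Appendix E, $I/d\preceq V\preceq(T+1)I$, so $\log\det V$ increases by at most $d\ell$ in total. We also use $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, and
$$j\le(B+x)\min\{1,j/x\}\qquad(0\le j\le B,\ x>0).\tag{6}$$

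### D.1 Selecting the Arms

**Lemma 5.** There is a choice of arms satisfying (1).

*Proof.* First choose an arm maximizing $\|a\|_{V^{-1}}$ in each set, with the same choice in equal sets. Then $X$ has rank at most $\min\{n,d\}$. By (3), $\operatorname{tr}(XV^{-1}X^\top)\ge|J|\varepsilon^2/(5L)$, so
$$\tau\ge\frac{|J|\varepsilon^2}{5L\max\{1,\min\{n,d\}/q\}}.\tag{7}$$

Alternatively, a uniform unit vector $u$ satisfies
$$\mathbb E\sum_{t\in J}\max_{a\in\mathcal S_t}\langle V^{-1/2}a,u\rangle^2\ge\frac1d\sum_{t\in J}\gamma_V(\mathcal S_t)^2.$$
Fix a $u$ attaining at least this expectation, and choose the maximizing arms. The largest eigenvalue alone gives
$$\tau\ge|J|\varepsilon^2/d.\tag{8}$$

If $q\ge L$ or $n/q\le d/(q+L)$, then $\max\{1,\min\{n,d\}/q\}\le2\kappa_0$, and (7) suffices. Otherwise $\kappa_0\ge d/(2L)$, and (8) suffices. ∎

### D.2 Accuracy of the Predictions

Fix the input of the level. All arms, matrices $V$, vectors $f_i,v_i$ and radii $\rho_i$ are now deterministic. Index the queries of all batches consecutively. There are at most $T$, and the $f_i$ are orthonormal as vectors in $\mathbb R^T$.

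Let $e_i=y_i-\mathbb E[y_i\mid\xi,U_1,\dots,U_{i-1}]$. Conditionally, $e_i$ is centered and lies in an interval of length $2\rho_i$. Apply Hoeffding's lemma given $\xi$, and then integrate over $\xi$. For deterministic $\alpha_i$, this gives
$$\mathbb E\exp\Big(\sum_i\alpha_i(f_i^\top\xi+e_i)\Big)\le\exp\Big(\tfrac12\sum_i\alpha_i^2(1+\rho_i^2)\Big)\le\exp\Big(\sum_i\alpha_i^2\rho_i^2\Big).$$
At the start of a batch, put $\zeta=V^{-1/2}\sum_i\rho_i^{-2}v_i(f_i^\top\xi+e_i)$, summing over earlier queries. Since $\sum_i\rho_i^{-2}v_iv_i^\top\preceq V$, we obtain $\mathbb Ee^{\langle x,\zeta\rangle}\le e^{\|x\|^2}$.

Except with probability $4Te^{-\ell}$, every query therefore satisfies
$$|f_i^\top\xi|\le\sqrt{2\ell},\qquad|\langle V^{-1/2}v_i,\zeta\rangle|\le2\sqrt\ell\,\|v_i\|_{V^{-1}},$$
with $V$ and $\zeta$ taken at the start of its batch.

On this event, we prove by induction over batches that $|f_i^\top Y-\langle v_i,\hat\theta\rangle|\le\rho_i$. When this inequality holds, the conditional mean of $y_i$ is $f_i^\top Y$. So if it holds for all earlier queries, then
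$$V^{1/2}(\hat\theta-\theta)=\zeta-V^{-1/2}\theta/d,\qquad\|V^{-1/2}\theta/d\|\le1.\tag{9}$$
Since $\|v_i\|_{V^{-1}}^2\le\tau$, each current query satisfies
$$|f_i^\top Y-\langle v_i,\hat\theta\rangle|\le\sqrt{2\ell}+(2\sqrt\ell+1)\sqrt\tau\le\rho_i.$$
This completes the induction. Equation (9) and Lemma 1 give (P1), with total failure probability at most $6Te^{-\ell}\le T^{-2}$.

### D.3 Number of Abstentions

An owned batch increases $\log\det V$ by at least
$$\log(1+\tau/\rho^2)\ge\min\{1,\tau\}/(64\ell).$$
Hence $\sum\min\{1,\tau\}\le64d\ell^2$ over owned batches. By (1) and (6),
$$\sum|J|\le64d\ell^2(B+10L\kappa_0/\varepsilon^2).$$
This is (P2), and Proposition 1 completes the proof. ∎

## Appendix E: Proof of Theorem 3 (Agent with Memory)

We show that Algorithm 2 is $5L\mu$-efficient. The hypotheses ensure that $r\ge C\ell$ for a sufficiently large $C$. Fix the input of the level. Its arms, requests and queue lengths then depend only on the matrices $G$, and not on the rewards.

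### E.1 Memory and Precision

The agent holds at most $2r$ numbers. Recording new rounds replaces $\mathcal M$ by a subspace of the orthogonal sum of the old $\mathcal M$ and the new coordinate directions. Requests split off orthonormal vectors from this subspace. Thus the new stored and requested values are obtained from the old stored values and the current rewards by a linear map of norm at most one. The learner knows this map.

After each update, round the values to multiples of $T^{-3}$ and truncate them to $[-T,T]$. Except with probability $2Te^{-\ell}$, all recorded rewards have absolute value at most $1+\sqrt{2\ell}$, so every exact value lies in $[-T,T]$. Each update then adds at most $T^{-2}$ to the Euclidean error. Consequently $|y_i-f_i^\top Y|\le1/T$.

Each number takes $O(\ell)$ bits. The $H$ levels together use $O(r\ell^2)$ bits, which is at most $W$ by the choice of $r$.

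### E.2 High-Probability Good Event

Condition on the start of an epoch. The choice of recorded rounds uses $\overline V$ and $\Sigma$, but neither the current $V$ nor the queue. Hence the recorded rows form an initial segment of a sequence that does not depend on this epoch's $G$: the sequence obtained by ending the epoch only when $k(\Sigma)\ge c_0r$.

By eigenvalue interlacing, each row increases $k(\Sigma)$ by at most one. So $k(\Sigma)\le2c_0r$ along this sequence. Apply Lemma 4 to all its initial segments, and take a union bound over epochs. Except with probability $3T^2e^{-cr}\le T^{-3}$, its conclusions always hold with $N=\widetilde X^\top P_{\widetilde XG}\widetilde X$. We work on this event.

### E.3 Accuracy of the Predictions

Let $P_{\mathcal M}$ project onto $\mathcal M$. The range of $\Pi+P_{\mathcal M}$ contains $\operatorname{range}(\widetilde XG)$ and the span of the requests from earlier epochs. These two subspaces have disjoint supports, so
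$$V_0^{1/2}(I+N)V_0^{1/2}\preceq V+X^\top P_{\mathcal M}X.\tag{10}$$

Whenever the level predicts, an epoch is in progress and no unit vector in $\mathcal M$ meets the condition in Step 3. Thus $X^\top P_{\mathcal M}X\preceq V$. Lemma 4(i) and $\mu\ge1$ give $I+\Sigma/\mu\preceq2(I+N)$. By (10), $\overline V\preceq4V$, and therefore
$$\gamma_V(\mathcal S_t)\le2\gamma_{\overline V}(\mathcal S_t)\le2\varepsilon.$$

Condition on all matrices $G$. Since $\|V^{-1/2}X^\top\Pi\|\le1$, the vector $\zeta=V^{-1/2}X^\top\Pi\xi$ satisfies the hypothesis of Lemma 1. It differs from $V^{1/2}(\hat\theta-\theta)$ by the regularization term in (9) and a rounding term, each of norm at most one. Lemma 1 gives (P1). The total failure probability is at most $T^{-3}+4Te^{-\ell}\le T^{-2}$.

### E.4 Number of Abstentions

**Epochs.** Each request in Step 3 at least doubles $\det V$. If an epoch ends with fewer than $r$ such requests, then $k(\Sigma)\ge c_0r$. In that case, apply Lemma 4(ii) and (10), noting that $\mathcal M=\{0\}$ after Step 4. In either case, a completed epoch increases $\log\det V$ by at least $cr$. Since $r\le d$, there are $O(d\ell/r)$ epochs.

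**Transmission.** Each epoch requests at most $2r$ numbers of $O(\ell)$ bits. Thus only $O(d\ell^2)$ owned batches begin with a nonempty queue. They contain $O(d\ell^2B)$ rounds.

**Open rounds.** Consider an owned batch with $j$ open rounds that does not end its epoch. All $j$ are recorded. By (3), $\log\det\overline V$ increases by at least
$$\tfrac12\min\{1,\ j\varepsilon^2/(5L\mu)\}.$$
The eigenvalues of $\Sigma/\mu$ lie in $[0,dT]$, where $\log(1+x)\le\ell x/(1+x)$. The total increase within an epoch is therefore at most $\ell k(\Sigma)\le\ell r$. By (6), allowing $B$ further rounds for the final batch, each epoch has $O(r\ell(B+5L\mu/\varepsilon^2))$ open rounds in owned batches.

Summing over epochs proves (P2) with $\Lambda=5L\mu$. Since $\mu\le\max\{1,Cd\ell^2/W\}$, Proposition 1 proves Theorem 3. ∎

### E.5 Proof of Corollary 1 (Minimax Regret)

The lower bound is Theorem 1(ii), and $R^*\le2T$ always holds. If $W<C\log^3T$ or $d<C\log T$, then $\kappa_0\le\min\{1+W,d\}\,\kappa$, so Theorem 2 suffices. Otherwise both upper bounds apply, and
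$$\min\big\{\kappa_0,\max\{1,d/W\}\big\}\le2\kappa,$$
because $q+W+L\le2\max\{q+L,W\}$. Using the better of the two algorithms proves the corollary. ∎
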